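# Pointwise Acyclic Coupling Preserves Flatness of Regular Pure-Feedback Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks of smooth, regular pure-feedback subsystems under additive coupling. Yang, Welde and Matni showed that such a network is differentially flat if the coupling is lower-triangular in one fixed ordering, and left state-varying orderings open. We prove that it suffices for a dependency graph of the coupling to be acyclic at each point separately. The coupling may involve inputs and substates of any order, and the subsystem flat outputs remain a local flat output where the ordering changes. Under product-domain, convexity and injectivity assumptions, the flatness diffeomorphism is global and is computed by a finite substitution schedule that does not use the ordering. We also prove two converses. Pointwise acyclicity is necessary for the flat output to survive all constant matrix gains on the coupling terms. It is also necessary for all locally defined couplings with the same or smaller graphs to be flat at every point, whatever flat output is allowed. We illustrate the results on planar quadrotors that exchange altitudes under input-dependent downwash.

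## 1 Introduction

Teams of robots interact through the air, through contact and through shared loads, and their controllers must account for these interactions. For a single robot, differential flatness (Fliess et al., 1995) reduces trajectory planning to the choice of a curve of *flat outputs*. A *flatness diffeomorphism* then recovers the state and input from that curve. To use this approach for a team, one must know which interactions leave the joint system flat.

Yang, Welde and Matni (2025b) gave a sufficient condition for pure-feedback subsystems. They sort all substates by feedback order and then by subsystem index, and require each coupling term to involve only substates that precede the one being solved for. The ordering is the same throughout the state space, and they leave state-varying orderings to future work. For quadrotors coupled by downwash, this means that the vehicles keep a fixed altitude ranking. It also means that the force on a vehicle cannot depend on the angular rate or torque of a vehicle above it.

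We show that, for regular pure-feedback subsystems, it is enough to have some ordering at each point. This does not follow by applying forward substitution piecewise. Where the ordering changes, there may be no neighborhood on which the equations are triangular, and the ordering may depend on the very variables being solved for. We also show that no weaker condition on the dependency graphs guarantees flatness at every point.

### 1.1 Related Work

**Flatness of Coupled Systems.** The closest work is Theorems 1 and 2 of Yang et al. (2025b), which build on Yang et al. (2025a). We extend their model and use their elementary substitution step. Hsieh et al. (2026) prove flatness of quadrotor teams whose residual forces and torques depend only on positions and velocities. Zelazo and Faulwasser (2026) study consensus networks driven by a single input, whereas each of our subsystems has its own input.

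**Structural Criteria and Obstructions.** Pryce (2001) analyzes differential-algebraic equations through their sparsity pattern, and Kaminski and Ollivier (2024) derive flatness from the vanishing of a Jacobi number. When one graph without differential cycles (Definition 2) serves for a whole neighborhood, the sufficiency part of our Theorem 1 is an instance of these ideas. Its new content is the state-varying case, and Section 6.2 gives a flat system that no test on a fixed sparsity pattern can certify. Our converses use two classical obstructions to flatness: an uncontrollable linearization (Fliess et al., 1995) and the ruled-manifold criterion (Sluis, 1993; Rouchon, 1995). We prove the forms we need.

**Locally Acyclic Maps.** For equations without derivatives, pointwise conditions on the Jacobian are known to give uniqueness of solutions (Gale and Nikaido, 1965; Soulé, 2003). Shih and Dong (2005) proved that a Boolean network with acyclic local interaction graphs has a unique fixed point, and Aracena et al. (2020) study update sequences that reach a fixed point from every start. Baumeler et al. (2019) eliminate variables one at a time in fixed-point problems with no causal order. Our Theorem 2 carries out such an elimination for differential equations, and Section 6.3 is a smoothed version of their example.

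### 1.2 Contributions

For smooth, regular pure-feedback subsystems, we make three contributions.

- **Flatness Under State-Varying Ordering.** Every pointwise acyclic coupling preserves the flat outputs locally. If only algebraic cycles occur, the flat outputs are preserved exactly where one determinant is nonzero (Theorem 1).
- **A Global, Explicit Diffeomorphism.** For pointwise acyclic coupling, and under the product, convexity and injectivity conditions of Assumption 2, one flatness diffeomorphism serves the whole domain. It is computed by $2^R-1$ substitutions, where $R$ is the number of substates (Theorem 2). For downwash, $R$ substitutions suffice.
- **Necessity.** Pointwise acyclicity is equivalent to preservation of the flat output under all constant matrix gains. It is also equivalent to flatness of all local couplings with the same or smaller graphs (Theorem 3). If a cycle is differential, arbitrarily weak couplings of this kind destroy flatness on an open set (Theorem 4).

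The converses concern families of couplings. A particular coupling with a cycle can still be flat.

### 1.3 Notation

We write $[N]=\{1,\dots,N\}$, $y^{(k)}$ for the $k$-th time derivative, and $D_zh$ for a partial Jacobian. Smooth means $C^\infty$, and all trajectories are smooth. The ring of formal power series is $\mathbb R[[t]]$. A *formal operator* of order at most $\kappa$ is a map $\sum_{k\le\kappa}c_k(t)(d/dt)^k$ whose coefficients are matrices over $\mathbb R[[t]]$. Walks and cycles are directed, and a loop counts as a cycle. A vertex $w$ is an *ancestor* of $v$ if a walk of positive length leads from $w$ to $v$.

## 2 Problem Formulation

Subsystem $i\in[N]$ has substates $x^i_1,\dots,x^i_{r_i}\in\mathbb R^{m_i}$ and input $u^i=:x^i_{r_i+1}\in\mathbb R^{m_i}$. The joint dynamics are

$$\dot x^i_j=\bar f^i_j(x^i_1,\dots,x^i_{j+1})+\Delta^i_j(x,u),\qquad j\in[r_i], \tag{1}$$

for $p=(x,u)$ in an open set $\mathcal X$. Let $m=\sum_im_i$. The candidate flat output is $y=(y^1,\dots,y^N)$ with $y^i=x^i_1$.

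We label each equation by the block that it determines in the absence of coupling. Let

$$V_0=\{(i,1):i\in[N]\},\qquad V_+=\{(i,k):i\in[N],\ 2\le k\le r_i+1\},$$

and write $x_{(i,k)}=x^i_k$. For $v=(i,j+1)\in V_+$, put $v^-=(i,j)$, $x_{<v}=(x^i_1,\dots,x^i_j)$, $\bar f_v=\bar f^i_j$ and $\Delta_v=\Delta^i_j$. Then (1) reads

$$\dot x_{v^-}=\bar f_v(x_{<v},x_v)+\Delta_v(p),\qquad v\in V_+. \tag{2}$$

Two integers appear throughout:

$$R=|V_+|=\sum_i r_i,\qquad \rho=1+\sum_i(r_i-1).$$

A *jet* over $p\in\mathcal X$ is a sequence $q=(p,\dot u,\ddot u,\dots)$. By Borel's lemma, every jet is attained by a trajectory. Jets carry the product topology. A smooth function of the jet depends on finitely many coordinates, and its time derivatives are computed using the dynamics. We use the usual local notion of flatness.

**Definition 1 (Flatness).** A smooth $\mathbb R^m$-valued function $z$, defined near a jet $q$, is a *flat output at $q$* if

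- (F1) the differentials at $q$ of the components of $z,\dot z,\ddot z,\dots$ are linearly independent, and
- (F2) $p=\Phi(z,\dots,z^{(\kappa)})$ near $q$, for some $\kappa$ and some smooth $\Phi$.

The system is *flat at $q$* if it has a flat output there.

Our goal is to determine which dependencies of $\Delta$ guarantee flatness. Section 3 gives a sufficient condition and constructs $\Phi$. Section 4 proves the converses, and Section 5 describes the information and computation that $\Phi$ requires.

## 3 Flatness-Preserving Coupling

We begin with the standard regularity condition.

**Assumption 1 (Regularity).** The maps $\bar f_v$ and $\Delta_v$ are smooth, and $G_v:=D_{x_v}\bar f_v$ is nonsingular on $\mathcal X$, for all $v\in V_+$.

**Definition 2 (Pointwise Acyclic Coupling).** The *dependency graph* $\Gamma(p)$ has vertex set $V_0\cup V_+$ and two kinds of arcs:

- a *chain arc* $v^-\to v$ for each $v\in V_+$;
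- a *coupling arc* $w\to v$ whenever $D_{x_w}\Delta_v(p)\ne0$.

A cycle is *differential* if it contains a chain arc, and *algebraic* otherwise. The coupling is *pointwise acyclic* if $\Gamma(p)$ has no cycle for any $p\in\mathcal X$.

A lower-triangular coupling in the sense of Yang et al. (2025b) is pointwise acyclic, because every arc increases the pair (feedback order, subsystem index) lexicographically. Definition 2 allows any interleaving of the $N$ chains, and a different one at each point.

Solving (2) requires differentiating $\Delta$ repeatedly, while $\Gamma(p)$ records only first derivatives. The first lemma closes this gap. Define $\widehat\Gamma(p)\supseteq\Gamma(p)$ in the same way, but with a coupling arc $w\to v$ whenever $D_{x_w}\Delta_v$ has a nonzero Taylor series at $p$.

**Lemma 1.** *There are points $p'$ arbitrarily close to $p$ with $\widehat\Gamma(p)\subseteq\Gamma(p')$.*

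*Proof.* For each coupling arc of $\widehat\Gamma(p)$, choose an entry of $D_{x_w}\Delta_v$ with nonzero Taylor series. Formal power series in several variables form an integral domain, so the product of these entries has a nonzero Taylor series. The product is therefore nonzero at points arbitrarily close to $p$. ∎

We next linearize at a jet $q$. A tangent vector $\tau$ at $q$ assigns an arbitrary increment to each jet coordinate. For a smooth function $g$, set

$$\delta g=\sum_{k\ge0}\tau\big(g^{(k)}\big)\frac{t^k}{k!}.$$

Equivalently, take a smooth family of trajectories with jets $q+\alpha\tau$ at $t=0$. Then $\delta g$ is the Taylor series in $t$ of $\partial_\alpha g$ at $\alpha=0$. Hence $\delta$ commutes with $d/dt$ and obeys the chain rule, so

$$\delta\dot x_{v^-}=G_v\,\delta x_v+D_{x_{<v}}\bar f_v\,\delta x_{<v}+\sum_wD_{x_w}\Delta_v\,\delta x_w,\qquad v\in V_+. \tag{3}$$

The coefficients are expanded in $t$ along $q$. In particular, only arcs $w\to v$ of $\widehat\Gamma(p)$ contribute to the sum. The map $\tau\mapsto\delta p$ is a bijection onto the formal solutions of (3), since both are freely parametrized by $\delta x(0)$ and $\delta u$.

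The next lemma holds for any smooth control system.

**Lemma 2.**

*(i) If $z$ is a flat output at $q$, then $\tau\mapsto\delta z$ is a bijection onto $\mathbb R[[t]]^m$, and $\delta p=\Lambda\,\delta z$ for a formal operator $\Lambda$.*

*(ii) Fix $\kappa$. Suppose that at every jet near $q$, the map $\tau\mapsto\delta z$ is onto and $\delta p=\Lambda\,\delta z$ for a formal operator of order at most $\kappa$. Then $z$ is a flat output at $q$, and (F2) holds with this $\kappa$. No regularity of $\Lambda$ as a function of the jet is needed.*

*Proof.* (i) Tangent vectors are the linear functionals on the span of the coordinate differentials. They can take arbitrary values on a linearly independent family, so (F1) gives surjectivity. Applying $\delta$ to (F2) gives $\Lambda$, and hence injectivity.

(ii) Surjectivity gives (F1). Evaluating $\delta p=\Lambda\,\delta z$ at $t=0$ shows that $dp$ lies in the span of $dz,\dots,dz^{(\kappa)}$ at every jet near $q$. These functions depend on finitely many jet coordinates. On that finite-dimensional space, complete $z,\dots,z^{(\kappa)}$ to a local coordinate system ranging over a box. The derivatives of $p$ in the added coordinates vanish, which gives (F2). ∎

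Let $J(p)$ be the square Jacobian of $(\bar f_v+\Delta_v)_{v\in V_+}$ with respect to $\xi=(x_v)_{v\in V_+}$.

**Theorem 1.** *Let Assumption 1 hold, and suppose that no $\Gamma(p)$, $p\in\mathcal X$, has a differential cycle. Then $y$ is a flat output at a jet over $p$ if and only if $\det J(p)\neq0$. In that case (F2) holds with $\kappa=\rho$.*

*If $\Delta$ is pointwise acyclic, then $\det J=\prod_v\det G_v$, so $y$ is a flat output at every jet over $\mathcal X$.*

*Proof.* Fix a jet over $p$. By Lemma 1, $\widehat\Gamma(p)$ has no differential cycle. The vertices of $V_0$ have no incoming arcs. List the strongly connected components contained in $V_+$ in topological order. Each block of $x_{<v}$ belongs to $V_0$ or to a component strictly before that of $v$, since otherwise a chain arc would lie on a cycle. For a component $C$, the equations (3) with $v\in C$ therefore read

$$J_C(t)\,\delta x_C=(\delta\dot x_{v^-})_{v\in C}-\sum_wB_{Cw}(t)\,\delta x_w. \tag{4}$$

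Here $J_C$ is the diagonal block of $J$, and $w$ ranges over the ancestors of $C$ outside $C$. Thus $J(p)$ is block triangular and $\det J(p)=\prod_C\det J_C(0)$. In the pointwise acyclic case, Lemma 1 shows that each component is a single vertex $v$ without a loop, so $J_C=G_v$.

*Sufficiency.* Suppose $\det J(p)\ne0$. Each $J_C$ is then invertible over $\mathbb R[[t]]$, so (4) has exactly one solution for each $\delta y$.

Let $o_p(l,v)$ be the largest number of chain arcs on a walk from $(l,1)$ to $v$ in $\widehat\Gamma(p)$, or $-\infty$ if there is no such walk. A walk cannot repeat a chain arc, and it uses at most one chain arc that leaves $V_0$. Hence $o_p\le\rho$. Moreover, $o_p(l,\cdot)$ is constant on components, does not decrease along arcs, and satisfies $o_p(l,v)\ge o_p(l,v^-)+1$. Induction over the components in (4) gives

$$\delta x_v=\sum_{l\in[N]}\ \sum_{0\le k\le o_p(l,v)}c_{vlk}(t)\,(\delta y^l)^{(k)}. \tag{5}$$

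The same argument applies at every jet over the open set $\{\det J\neq0\}$. The components may vary with the jet, but the bound $\rho$ does not. Lemma 2(ii) shows that $y$ is a flat output.

*Necessity.* Suppose that $y$ is a flat output at the jet. Write (4) as $P\,\delta\xi=Q\,\delta y$, where the formal operator $P$ has diagonal blocks $J_C$. For any formal series $e$, the equation $P\,\delta\xi-Q\,\delta y=e$ has a solution $(\delta\xi,\delta y)$, because it is an explicit linear differential equation for $\delta x$. By Lemma 2(i), $Q\,\delta y$ lies in the image of $P$ for every $\delta y$. Hence $P$ is onto.

If some $J_C(0)$ is singular, take the first such $C$. Choose $e$ to vanish on the earlier components, with $e_C(0)$ outside the image of $J_C(0)$. A solution of $P\,\delta\xi=e$ must vanish on the earlier components and so satisfy $J_C\,\delta x_C=e_C$. This is impossible. ∎

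Theorem 1 is local and gives no formula for $\Phi$. We now obtain a single, explicit map on the whole domain.

**Assumption 2 (Product Domain).** We have $\mathcal X=\mathcal X_0\times\prod_{v\in V_+}\mathcal X_v$, where $\mathcal X_0$ is any open set of values of $y$ and each $\mathcal X_v$ is open and convex. Each map $\bar f_v(x_{<v},\cdot)$ is injective on $\mathcal X_v$.

Under Assumption 1, this holds on a small box around any operating point. We call the problem *unconstrained* if, in addition, each $\mathcal X_v$ is the whole space and each $\bar f_v(x_{<v},\cdot)$ is onto.

Given a compact set $K\subset\mathcal X$, choose globally defined smooth maps $h_v$ and $\pi_v$ such that $\pi_v$ takes values in $\mathcal X_v$ and

$$h_v\big(x_{<v},\bar f_v(x_{<v},x_v)\big)=x_v,\qquad \pi_v(x_v)=x_v\qquad\text{on }K.$$

For $h_v$, invert the injective local diffeomorphism $(x_{<v},x_v)\mapsto(x_{<v},\bar f_v)$ and multiply by a cutoff. For $\pi_v$, take $c+\beta(x_v)(x_v-c)$, where $c\in\mathcal X_v$ and $\beta$ is a $[0,1]$-valued cutoff with compact support in $\mathcal X_v$. Let $\pi$ apply $\pi_v$ to each block and leave $y$ unchanged. In the unconstrained case no cutoffs are needed: we may take $K=\mathcal X$, $\pi=\mathrm{id}$ and the exact inverses $h_v$.

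A *signal* is a smooth curve $p(t)$ with $y(t)\in\mathcal X_0$, whose other blocks are arbitrary. The *update* $U_v$ replaces the block $x_v$ of a signal by

$$H_v[p]=h_v\big(x_{<v},\ \dot x_{v^-}-\Delta_v(\pi(p))\big).$$

Up to the cutoffs, this is the substitution step of Yang et al. (2025b). List $V_+$ as $v_1,\dots,v_R$ in **any** order, and define

$$W_0=\mathrm{id},\qquad W_k=W_{k-1}\circ U_{v_k}\circ W_{k-1}. \tag{6}$$

Thus $W_R$ performs $2^R-1$ updates, in the pattern $1,2,1,3,1,2,1,\dots$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\Delta$ be pointwise acyclic.*

*(i) There is a smooth map $\Phi_K$ on $\mathcal X_0\times\mathbb R^{m\rho}$ such that $W_Rp=\Phi_K(y,\dots,y^{(\rho)})$ for every signal $p$. Every trajectory in $K$ satisfies $p=\Phi_K(y,\dots,y^{(\rho)})$.*

*(ii) The set $\mathcal Y$ of values of $(y,\dots,y^{(\rho)})$ attained by trajectories in $\mathcal X$ is open. The map $p(\cdot)\mapsto y(\cdot)$ is a bijection from the trajectories in $\mathcal X$ onto the smooth curves with $(y,\dots,y^{(\rho)})\in\mathcal Y$ at all times. Its inverse is given by a single smooth map $\Phi:\mathcal Y\to\mathcal X$. In the unconstrained case, $\mathcal Y=\mathcal X_0\times\mathbb R^{m\rho}$.*

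*Proof.* Since $\pi$ acts blockwise, the graph of $\Delta\circ\pi$ at $p$ is contained in $\Gamma(\pi(p))$. Hence $\Delta\circ\pi$ is pointwise acyclic.

Consider a smooth family of signals $p(\alpha,t)$ and a point $(\alpha_0,t_0)$. Let $\delta$ denote the Taylor series at $t_0$ of the $\alpha$-derivative at $\alpha_0$. Let $\widehat\Gamma$ be the Taylor-series graph of $\Delta\circ\pi$ at $p(\alpha_0,t_0)$, which is acyclic by Lemma 1. The chain rule gives

$$\delta H_v=A_v(t)\,\delta\dot x_{v^-}+\sum_{w\text{ ancestor of }v\text{ in }\widehat\Gamma}B_{vw}(t)\,\delta x_w. \tag{7}$$

*Step 1: elimination.* The operator $W_k$ changes only the blocks $v_1,\dots,v_k$. We prove by induction that:

- $(\mathrm A_k)$ $W_kp$ satisfies $x_v=H_v$ for $v=v_1,\dots,v_k$;
- $(\mathrm B_k)$ $W_kp$ does not depend on the blocks $v_1,\dots,v_k$ of $p$.

Both statements are vacuous for $k=0$. Assume them for $k-1$, and put $g[p]=H_{v_k}[W_{k-1}p]$. By $(\mathrm B_{k-1})$, $g$ does not depend on the blocks $v_1,\dots,v_{k-1}$. We claim that it does not depend on the block $v_k$ either.

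Add $\alpha\eta(t)$ to that block, where $\eta$ is any smooth curve, and apply $W_{k-1}$. Apply (7) to the resulting family at an arbitrary $(\alpha_0,t_0)$. Go through the ancestors $w$ of $v_k$ in a topological order of $\widehat\Gamma$. None of them equals $v_k$.

If $w\notin\{v_1,\dots,v_{k-1}\}$, then $x_w$ does not depend on $\alpha$, so $\delta x_w=0$. Otherwise $x_w=H_w$ by $(\mathrm A_{k-1})$. All ancestors of $w$, including $w^-$, have already been treated, so (7) again gives $\delta x_w=0$.

A last application of (7) gives $\delta H_{v_k}=0$. Since $(\alpha_0,t_0)$ was arbitrary, $\partial_\alpha g\equiv0$, and the claim follows.

Now let $p'=U_{v_k}W_{k-1}p$. Its block $v_k$ is $g[p]$, and it agrees with $p$ outside the blocks $v_1,\dots,v_k$. The signal $W_kp=W_{k-1}p'$ satisfies the first $k-1$ equations. It also satisfies the $k$-th, because

$$H_{v_k}[W_kp]=g[p']=g[p].$$

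This proves $(\mathrm A_k)$. By $(\mathrm B_{k-1})$, the signal $W_{k-1}p'$ is determined by $g[p]$ and the blocks outside $v_1,\dots,v_k$. This proves $(\mathrm B_k)$.

*Step 2: proof of (i).* By $(\mathrm B_R)$, we may start from $\xi=0$. Then $W_Rp$ is a smooth function of $y$ and finitely many of its derivatives, and the derivatives range over whole Euclidean spaces.

Vary $y$. By $(\mathrm A_R)$ we have $\delta x_v=\delta H_v$ for all $v\in V_+$. Induction in (7) then gives the order bound (5), with $o_p$ computed in $\widehat\Gamma$. The partial derivatives with respect to $y^{(k)}$, $k>\rho$, therefore vanish identically, which defines $\Phi_K$. A trajectory in $K$ is fixed by every update, and hence by $W_R$.

*Step 3: proof of (ii).* By Theorem 1, $(y,\dots,y^{(\rho)})$ is a submersion, so $\mathcal Y$ is open. Suppose two jets have the same image in $\mathcal Y$. Realize them by short trajectories, and choose a compact set $K$ containing both. By (i), the two jets lie over the same point. This defines $\Phi$ on $\mathcal Y$. It agrees locally with the maps of Theorem 1, so it is smooth.

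Next, $o_p(l,v)\le\rho-1$ for every state block $v=(i,k)$, $k\le r_i$. This is clear for $k=1$. For $k\ge2$, a walk to $v$ cannot use the chain arc $(i,r_i)\to(i,r_i+1)$, since that would create a cycle. By (5), the state part $\Phi_x$ has zero derivative with respect to $y^{(\rho)}$.

The total time derivative of $\Phi_x$ is thus a function on $\mathcal Y$. It equals the right-hand side of (1) evaluated at $\Phi$, because every point of $\mathcal Y$ is attained by a trajectory. Hence $\Phi$ maps every curve with $(y,\dots,y^{(\rho)})\in\mathcal Y$ to a trajectory with output $y$.

In the unconstrained case, the equations $x_v=H_v$ are equivalent to (2). By $(\mathrm A_R)$, every smooth curve in $\mathcal X_0$ is then the output of a trajectory. ∎

Appendix A extends the local result for acyclic coupling to subsystems that are not in pure-feedback form.

## 4 Necessity of Acyclicity

A smooth coupling $\Delta'$ on an open set $\mathcal U\subseteq\mathcal X$ is *subordinate* to $\Delta$ if its dependency graph is contained in $\Gamma(p)$ at each $p\in\mathcal U$.

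**Theorem 3.** *Under Assumption 1, the following are equivalent.*

*(a) $\Delta$ is pointwise acyclic.*

*(b) For all constant square matrices $M_v$, the system with coupling $(M_v\Delta_v)_{v\in V_+}$ has flat output $y$ at every jet over $\mathcal X$.*

*(c) For every open $\mathcal U\subseteq\mathcal X$ and every subordinate $\Delta'$ on $\mathcal U$, the system with coupling $\Delta'$ is flat, with some flat output, at every jet over $\mathcal U$.*

We first simplify the cycles. A *ring* of length $\ell\ge1$ consists of distinct subsystems $i_1,\dots,i_\ell$ and vertices

$$v_a=(i_a,k_a),\qquad w_a=(i_a,s_a),\qquad 2\le k_a\le s_a,$$

joined by coupling arcs $w_a\to v_{a+1}$, with indices modulo $\ell$. The associated cycle has $\nu=\sum_a(s_a-k_a)$ chain arcs.

Every cycle has this form, except that subsystems may repeat. If $i_a=i_{a'}$ with $a\neq a'$, the two chain segments are disjoint, say $s_a<k_{a'}$. Go up the chain from $v_a$ to $w_{a'}$, and follow the cycle back to $v_a$. This closed walk contains a differential cycle with fewer coupling arcs. Hence a cycle with the fewest coupling arcs is a ring. So is a differential cycle with the fewest coupling arcs among differential cycles.

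A ring in $\Gamma(p)$ persists on a neighborhood $\mathcal U$ of $p$. Any coupling with $\Delta'_{v_{a+1}}=\varphi_a(x_{w_a})$ and all other terms zero is subordinate on $\mathcal U$. Under such a coupling, the variables $\chi_a=x_{<w_a}$ and $\omega_a=x_{w_a}$ obey

$$\dot\chi_a=g_a(\chi_a,\omega_a)+E_a\,\varphi_{a-1}(\omega_{a-1}). \tag{8}$$

Here $g_a=(\bar f^{i_a}_1,\dots,\bar f^{i_a}_{s_a-1})$, and $E_a$ inserts a vector into block $k_a-1$.

*Proof of Theorem 3.* The couplings in (b) and (c) are subordinate to $\Delta$, so (a) implies both by Theorem 1. Suppose now that (a) fails.

*Failure of (b).* Among all rings at all points of $\mathcal X$, choose one that minimizes $\ell$ and, subject to this, maximizes $\sum_as_a$. Say it occurs at $p$ and persists on $\mathcal U$. Then the following holds on $\mathcal U$:

$$\text{if }(i_a,s)\to v_{a'}\text{ is a coupling arc and }s\ge k_a,\text{ then }a'=a+1\text{ and }s\le s_a. \tag{9}$$

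Indeed, $a'\ne a+1$ would give a shorter ring, and otherwise $s>s_a$ would increase $\sum_as_a$.

The matrices

$$T_a=-D_{x_{w_a}}\Delta_{v_{a+1}}\;G_{(i_a,s_a)}^{-1}\cdots G_{(i_a,k_a)}^{-1},$$

evaluated at $p$, are nonzero. Choose vectors $b_a$ and $c_{a+1}$ with $c_{a+1}^\top T_ab_a=1$. Put $M_{v_a}=b_ac_a^\top$, and set all other gains to zero.

Suppose first that $\nu=0$. By (9), the ring is the only cycle of the new coupling on $\mathcal U$, and it is algebraic. For $C=\{v_1,\dots,v_\ell\}$, the block $J_C(0)$ annihilates the nonzero vector $(G_{v_a}^{-1}b_a)_a$. Indeed, its row $a+1$ gives $b_{a+1}(1-c_{a+1}^\top T_ab_a)=0$. By Theorem 1 on $\mathcal U$, $y$ is not a flat output over $p$.

Suppose next that $\nu\ge1$, and fix a jet over $p$. We look for a solution of (3), for the new coupling, that has $\delta y=0$ and vanishes on the subsystems outside the ring. Replace the coupling term in equation $v_a$ by $b_a\sigma_a$, with $\sigma_a\in\mathbb R[[t]]$, and solve up each chain.

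This gives $\delta x^{i_a}_k=0$ for $k<k_a$. For $k\ge k_a$, the series $\delta x^{i_a}_k$ is obtained from $\sigma_a$ by a formal operator of order $k-k_a$, with leading coefficient $-G_{(i_a,k)}^{-1}\cdots G_{(i_a,k_a)}^{-1}b_a$. These series solve (3) provided that $\sigma_{a+1}=c_{a+1}^\top\,\delta\Delta_{v_{a+1}}$ for all $a$.

By (9), this condition reads $\sigma_{a+1}=L_a\sigma_a$, where $L_a$ has order $s_a-k_a$ and its leading coefficient equals $1$ at $t=0$. The scalar equation $\sigma_1=L_\ell\cdots L_1\sigma_1$ has order $\nu\geq1$ and an invertible leading coefficient. It therefore has a nonzero formal solution. We obtain a nonzero tangent vector with $\delta y=0$, so $y$ is not a flat output, by Lemma 2(i).

*Failure of (c).* Take a ring on $\mathcal U$. We construct the maps $\varphi_a$ together with a trajectory whose linearization is uncontrollable.

The derivative $\dot\omega_a$ is either the uncoupled expression $\bar f^{i_a}_{s_a}$ or the input derivative $\dot u^{i_a}$. By Assumption 1, we can choose $p\in\mathcal U$ and an input $u(t)$, starting at the input value of $p$, such that $\dot\omega_a(0)\neq0$ for all $a$.

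Introduce vectors $d_a$ and row vectors $\lambda_a$, and put

$$\mu_a=\lambda_aE_a,\qquad S_a=-\frac{\mu_{a+1}^\top\,\lambda_aD_{\omega_a}g_a}{|\mu_{a+1}|^2}.$$

Let $x$ follow the uncoupled dynamics with input $u(t)$, with $d_a$ added to equation $v_{a+1}$. Adjoin the equations

$$\dot d_a=S_a\dot\omega_a,\qquad \dot\lambda_a=-\lambda_aD_{\chi_a}g_a.$$

This is an explicit smooth differential equation for $(x,d,\lambda)$ wherever all $\mu_a\ne0$. Solve it near $t=0$, starting from $p$, $d=0$ and any $\lambda$ with all $\mu_a\ne0$.

Since $\dot\omega_a(0)\neq0$, there is a smooth function $t_a$ near $\omega_a(0)$ with $t_a(\omega_a(t))=t$ for small $t$. Shrink $\mathcal U$ around $p$ and define

$$\varphi_a(\omega)=d_a(t_a(\omega))+S_a(t_a(\omega))\big(\omega-\omega_a(t_a(\omega))\big).$$

Along the curve $\omega_a(t)$ we have $\varphi_a=d_a$ and

$$D\varphi_a=\dot d_a\,Dt_a+S_a(I-\dot\omega_aDt_a)=S_a.$$

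Thus $(x(t),u(t))$ is a trajectory of the system with coupling $\Delta'$. At its jet at $t=0$, linearizing (8) gives

$$\frac{d}{dt}\sum_a\lambda_a\,\delta\chi_a=\sum_a\big(\lambda_aD_{\omega_a}g_a+\mu_{a+1}S_a\big)\delta\omega_a=0$$

for every tangent vector.

Suppose that $z$ is a flat output at this jet. By Lemma 2(i), $\sum_a\lambda_a\delta\chi_a=\Lambda_0\,\delta z$ for a formal operator $\Lambda_0$, and $\delta z$ is arbitrary. Hence $(d/dt)\circ\Lambda_0$ annihilates all series. Testing it on $1,t,t^2,\dots$ in each component shows that all its coefficients vanish. If $\Lambda_0$ were nonzero, the two operators would have the same leading coefficient, so $\Lambda_0=0$. This is impossible, because $\lambda(0)\ne0$ and $\delta\chi(0)$ is arbitrary. ∎

The two kinds of cycles differ when the coupling is weak. Suppose that no $\Gamma(p)$ has a differential cycle, and let $\Delta'$ be subordinate on $\mathcal U$. For the coupling $\varepsilon\Delta'$, we have $\det J\to\prod_v\det G_v$ as $\varepsilon\to0$. By Theorem 1, $y$ is then a flat output over any given compact subset of $\mathcal U$ once $\varepsilon$ is small. The next theorem is the converse.

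**Theorem 4.** *Let Assumption 1 hold, and suppose that $\Gamma(p)$ has a differential cycle. Then there are a neighborhood $\mathcal U$ of $p$ and a subordinate quadratic polynomial coupling $\Delta'$ with the following property. For every $\varepsilon>0$, the system with coupling $\varepsilon\Delta'$ is flat at no jet over $\mathcal U$.*

*Proof.* Take a ring at $p$ with $\nu\geq1$, numbered so that $s_1>k_1$. Let $\eta_a=\bar f_{w_a}(\chi_a,\omega_a)$ be the last block of $g_a$. Near $p$ we can solve for $\omega_a=h_a(\chi_a,\eta_a)$.

Choose vectors $b_a,c_a$ with $c_a^\top G_{w_a}^{-1}b_a=1$ at $p$, and let $\omega_a^*$ be the value of $\omega_a$ at $p$. Put

$$\psi_a(\omega)=|\omega-\omega_a^*|^2+\gamma\,c_a^\top(\omega-\omega_a^*),\qquad \Psi_a=\psi_a\circ h_a,\qquad \beta_a=D_{\eta_a}\Psi_a\,b_a.$$

At $p$, the Hessian of $\Psi_a$ in $\eta_a$ is $2G_{w_a}^{-\top}G_{w_a}^{-1}+O(\gamma)$, and $\beta_a=\gamma$. Fix a small $\gamma>0$. Choose $\mathcal U$ so that, on it, the ring persists, these Hessians are positive definite and all $\beta_a>0$. Let $\Delta'_{v_{a+1}}=-b_{a+1}\psi_a(\omega_a)$, with all other terms zero.

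Suppose that the system with coupling $\varepsilon\Delta'$ has a flat output $z$ at a jet over $\mathcal U$. By (F1) and (F2), $\chi=(\chi_a)_a$ and $\omega=(\omega_a)_a$ are smooth functions on an open box of values of $(z,\dots,z^{(\kappa+1)})$, and (8) holds identically there.

The map $\chi$ is not constant, because its components are jet coordinates. Let $k\le\kappa$ be the highest order on which it depends. Choose a point and a component $z_c$ with $\partial\chi/\partial z_c^{(k)}\neq0$. Move only the coordinate $z_c^{(k+1)}$, and denote derivatives along this line by primes. On the line, $\chi$ is constant, while $\dot\chi$ is affine with nonzero slope.

Write $e_a=\psi_a(\omega_a)$ on the line. If $s_a=k_a$, then (8) shows that $\eta_a-\varepsilon b_ae_{a-1}$ is affine. If $s_a>k_a$, then block $k_a-1$ of $g_a$ depends only on $\chi_a$, so $\eta_a$ and $e_{a-1}$ are each affine. In both cases $\eta_a''=\varepsilon b_ae_{a-1}''$. Therefore

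$$e_a''=Q_a+\varepsilon\beta_ae_{a-1}'',\qquad Q_a:=D^2_{\eta_a}\Psi_a(\eta_a',\eta_a')\ge0.$$

Since $s_1>k_1$, we have $e_0''=e_\ell''=0$. Unrolling the recursion gives

$$0=\sum_{a=1}^{\ell}Q_a\prod_{a'=a+1}^{\ell}\varepsilon\beta_{a'}.$$

So every $Q_a$ vanishes, which gives $\eta_a'=0$ and then $\omega_a'=0$. The right-hand side of (8) is thus constant on the line. This contradicts the nonzero slope of $\dot\chi$. ∎

If $\Delta$ depends only on the state, so do all the couplings constructed in this section. The converses therefore also apply to the model of Yang et al. (2025b).

## 5 Structural Properties of the Flatness Diffeomorphism

A distributed implementation depends on which flat outputs each subsystem needs and on how many updates it must perform. The dependency graph bounds both.

**Corollary 5.** *Let the assumptions of Theorem 1 hold, with $\det J(p)\ne0$. At a jet over $p$, the derivative of $\Phi_v$ with respect to $(y^l)^{(k)}$ vanishes unless $\widehat\Gamma(p)$ has a walk from $(l,1)$ to $v$ with at least $k$ chain arcs.*

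*For any open neighborhood $\mathcal U$ of $p$, the map $\Phi_v$ is locally a function only of those $(y^l)^{(k)}$ for which $\bigcup_{p'\in\mathcal U}\Gamma(p')$ has such a walk.*

*Proof.* The first statement is (5) at $t=0$, combined with (F1). By Lemma 1, the union contains $\widehat\Gamma(p')$ for every $p'\in\mathcal U$. Hence the remaining partial derivatives vanish on a box. ∎

Each subsystem thus needs information only from its ancestors. If every arc raises the feedback order, then $\Phi_{(i,k)}$ needs information from at most $k-1$ hops. These are the counterparts of Corollaries 3 and 4 of Yang et al. (2025b).

The order bound $\rho$ is attained. For scalar integrator chains with $\Delta^{i+1}_1=u^i$, we have $u^{i+1}=(y^{i+1})^{(r_{i+1})}-(u^i)^{(r_{i+1}-1)}$, so $u^N$ involves $(y^1)^{(\rho)}$.

The schedule (6) shortens when the current output restricts the ordering. For $y_0\in\mathcal X_0$, let $\Gamma^{y_0}$ be the union of the graphs $\widehat\Gamma(p)$ over all $p\in\mathcal X$ with output $y_0$.

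**Corollary 6.** *Under the assumptions of Theorem 2, $\Phi_K$ can be evaluated at a point with $y=y_0$ by $\sum_C(2^{|C|}-1)$ updates. Here $C$ ranges over the strongly connected components of $\Gamma^{y_0}$ in $V_+$. In particular, $R$ updates suffice if $\Gamma^{y_0}$ is acyclic.*

*Proof.* Let $y(t_0)=y_0$. Process the components in topological order, running (6) on the vertices of each. By Step 1 in the proof of Theorem 2, the equations of $C$ hold just after $C$ is processed.

Later updates change only blocks that are neither in $C$ nor ancestors of $C$ in $\Gamma^{y_0}$. Join the signals before and after these updates by a straight line. Along it, the graph in (7) at time $t_0$ is contained in $\Gamma^{y_0}$. So for $v\in C$, the Taylor series of $H_v$ at $t_0$ does not change.

The final signal therefore satisfies every equation $x_v=H_v$ to infinite order at $t_0$. Each update, and hence $W_R$, preserves its Taylor series there. By Theorem 2(i), its value at $t_0$ is that of $\Phi_K$. ∎

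**Remark (Distributed Tracking).** Consider the unconstrained case of Theorem 2 with all $r_i=r$, and suppose that $\Delta^i_j$ involves only blocks of order at most $j+1$. This includes lower-triangular coupling with a state-varying ordering of the subsystems. No arc lowers the feedback order, so Step 2 shows that $\Phi_{(i,k)}$ involves derivatives of order at most $k-1$. Also, $\zeta=(y,\dots,y^{(r-1)})$ is a function of $x$, and $y^{(r)}$ is a function of $(x,u)$. The feedback $u=\Phi_u(\zeta(x),a)$ then gives $y^{(r)}=a$ for any virtual input $a$. The tracking controller of Yang et al. (2025b) therefore keeps its decoupled linear error dynamics through changes of ordering.

## 6 Examples

Let $\vartheta$ be a smooth function that vanishes on $(-\infty,0]$, is positive elsewhere, and satisfies $\vartheta(1)=1$.

### 6.1 Quadrotors That Exchange Altitudes

In the planar model of Yang et al. (2025b), the blocks of vehicle $i$ are its position, its velocity, $(T^i,\theta^i)$, $(\dot T^i,\dot\theta^i)$, and an input consisting of $\ddot T^i$ and the torque. Here $T^i$ is the thrust and $\theta^i$ is the attitude. Assumptions 1 and 2 hold for the uncoupled dynamics on $T^i>0$, $|\theta^i|<\pi$, with $\mathcal X_0$ any open set of collision-free positions.

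Let vehicle $j$ exert a force and a torque on vehicle $i$ that vanish unless $j$ is strictly higher than $i$. Allow them to depend smoothly on all positions and velocities, and on the entire state and input of $j$. This includes dependence on the individual rotor thrusts of $j$, which involve its torque input.

Positions and velocities lie on no cycle, and all coupling arcs between the other blocks point strictly downward in altitude. The coupling is therefore pointwise acyclic. Theorem 2 gives one flatness diffeomorphism for all altitude rankings and the transitions between them.

If $j$ is not strictly higher than $i$ at $p$, then $p$ lies in the closure of an open set on which the interaction vanishes. Its Taylor series at $p$ is then zero. Hence $\Gamma^{y_0}$ is acyclic, and $4N$ updates suffice by Corollary 6.

### 6.2 A Flat System That No Fixed Pattern Certifies

Couple two scalar triple integrators by

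$$\Delta^1_1=\vartheta(x^1_1-x^2_1)\,x^2_3,\qquad \Delta^2_1=\vartheta(x^2_1-x^1_1)\,x^1_3.$$

The arcs $(2,3)\to(1,2)$ and $(1,3)\to(2,2)$ are never present together, so the system is globally flat by Theorem 2. With $d^1=\vartheta(y^1-y^2)\ddot y^2$ and $d^2=\vartheta(y^2-y^1)\ddot y^1$, the diffeomorphism is

$$x^i_2=\dot y^i-d^i,\qquad x^i_3=\ddot y^i-\dot d^i,\qquad u^i=(y^i)^{(3)}-\ddot d^i.$$

On any neighborhood of a point with $y^1=y^2$, the sparsity pattern contains the differential cycle

$$(1,2)\to(1,3)\to(2,2)\to(2,3)\to(1,2).$$

By Theorem 4, other couplings that respect this pattern are nowhere flat near that point. The pattern alone therefore cannot certify flatness there.

### 6.3 An Ordering That Depends on the Unknowns

Following the example of Baumeler et al. (2019), couple three double integrators by

$$\dot x^i_1=x^i_2-2\,\vartheta(-x^{i+1}_2)\,\vartheta(x^{i+2}_2),\qquad \dot x^i_2=u^i,$$

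with indices modulo 3. The $i$-th coupling term has a nonzero derivative only where $x^{i+1}_2<0<x^{i+2}_2$. These three regions are disjoint, so the coupling is pointwise acyclic. However, each of the three equations involves all three unknowns $x^i_2$.

Repeated sweeps need not converge here. Take $\dot y^i\equiv-1$, and update the blocks $x^i_2$ in the order $2,1,3$, starting from $(1,-1,-1)$. Successive sweeps alternate between $(-1,1,1)$ and $(1,-1,-1)$. The schedule (6), which here is $2,1,2,3,2,1,2$, reaches the solution $(-1,-1,-1)$ from every initial guess.

## 7 Conclusion

For smooth, regular pure-feedback subsystems, pointwise acyclicity is the exact condition on dependency graphs under which every subordinate coupling preserves flatness at every jet. The absence of differential cycles plays the same role for weak couplings on compact sets. For pointwise acyclic coupling under Assumption 2, the flatness diffeomorphism is global and explicit, even when the ordering depends on the variables being reconstructed. We do not know whether $2^R-1$ updates are needed in the worst case, and we have not characterized the flatness of an individual coupling with a differential cycle.

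## Appendix A: Subsystems Not in Pure-Feedback Form

Consider a smooth network $\dot x=F(x,u,d)$, where the coupling signals $d=(d_1,\dots,d_L)$ are regarded as additional inputs. Close the loop with smooth maps $d_a=\Delta_a(p)$, where $p=(x,u)$ is split into blocks $x_w$. Let $q$ be a closed-loop jet, and let $q_0$ be the open-loop jet that it induces.

Suppose that $(y,d)$, with $y=y(p)$, is a flat output of the open-loop system at every jet near $q_0$. Draw an arc $a\to w$ if the parametrization of $x_w$ near $q_0$ involves $d_a$ or one of its derivatives. At a point $p$, draw an arc $w\to a$ if $D_{x_w}\Delta_a(p)\ne0$.

**Proposition 7.** *If this graph is acyclic at every point near the base point of $q$, then $y$ is a flat output of the closed-loop system at $q$.*

*Proof.* Let $\kappa$ be the order of the open-loop parametrization, and fix a closed-loop jet near $q$. By Lemma 2(i), the formal solutions of the linearized open-loop system correspond bijectively to pairs $(\delta y,\delta d)$. The linearized parametrization expresses $\delta p$ by an operator of order at most $\kappa$, in which $\delta x_w$ involves $\delta d_a$ only if $a\to w$ is an arc.

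The closed-loop solutions are those that satisfy $\delta d_a=\sum_wD_{x_w}\Delta_a\,\delta x_w$ for all $a$. By the argument of Lemma 1, these $L$ equations are strictly triangular in some ordering of the $\delta d_a$. For every $\delta y$ they therefore determine a unique $\delta d$, through an operator of order at most $L\kappa$.

Hence $\delta y$ is arbitrary, and it determines $\delta p$ through an operator of order at most $(L+1)\kappa$. This bound does not depend on the jet, so Lemma 2(ii) applies. ∎
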